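\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Minimum-Time Harmonic Transport with Bounded Trap Velocity: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short proof of the theorem of Stefanatos and Li on the fastest rest-to-rest transport in a one-dimensional harmonic trap of fixed frequency and bounded velocity. We write down the optimal control, check with two elementary integrals that it reaches the target, and use a third integral to show that every measurable control which is at least as fast coincides with it. This yields existence, uniqueness, the switching times and the minimum time for every transport distance. The proof is self-contained and uses neither the maximum principle nor a classification of extremals.
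\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{oving} a trapped atom quickly, without leaving it vibrationally excited, is a basic task in quantum technology \cite{Couvert08,Torrontegui11}. For a harmonic trap it suffices to carry a classical oscillator from rest to rest, and the fastest way to do so depends on which quantity is bounded. A bound on the displacement of the particle from the trap center is treated in \cite{Chen11}. A bound on the acceleration is treated by Hegerfeldt \cite{Hegerfeldt23} and, in the setting of flexible structures, by Keppler \cite{Keppler26}. Both start from necessary conditions for optimality and then eliminate competing candidates.

For a bound on the velocity, the complete solution is theorem 4 of Stefanatos and Li \cite{SL}. Their proof obtains existence and uniqueness from general theorems on controllability and linear time-optimal processes. It then applies the maximum principle, computes the endpoint of an alternating control by induction, and examines four families of bang-bang extremals, according to the initial sign and the parity of the number of switchings. The same equations describe small oscillations of a pendulum whose support has bounded velocity. That problem goes back to Chernous'ko \cite{Chernousko75}, see also \cite{CAS80}, and a version for cranes is studied in \cite{Stein23}. We cite these three works from memory, without having had access to their texts, so the proof against which we measure ours is that of \cite{SL}. We know of no simpler published one.

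In this article we prove the full theorem of \cite{SL} by examining a single control. It is the sign of $\cos\phi-\cos t$ on a suitable interval, and it is compared with all competitors at once. This removes the need for the general theorems, the induction and the four families. It also removes the monotonicity computation for the transcendental equation, since uniqueness of the root follows from uniqueness of the control.

The ingredients are not new. The statement, the angle $\phi$, the sinusoidal switching function and the location of a root between $0$ and $\pi$ are in \cite{SL}. Complex notation for the oscillator is standard and appears in \cite{SL,Hegerfeldt23,Keppler26}. The comparison is the classical argument behind the Neyman--Pearson lemma \cite{NP33} and the moment method for linear time-optimal control \cite{BGG56,Krasovskii68,HL69}, and we carry it out in full. Our contribution is to combine these into a proof that needs nothing else. Section \ref{sec:formulation} states the problem and puts its terminal conditions in integral form. Section \ref{sec:solution} contains the theorem, its proof and an example.

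\section{Integral Formulation of the Transport Problem}
\label{sec:formulation}

Consider a harmonic trap of frequency $\omega$ whose center $s$ moves from $0$ to $d>0$ with $|\dot s|\leq V$. The mean position $a$ of the particle obeys $\ddot a+\omega^2(a-s)=0$. If the solution starting at rest at $0$ ends at rest at $d$, the populations of all oscillator levels are restored \cite[proposition 1]{SL}. This fact motivates the problem and is not used below. With time measured in units of $1/\omega$, the variables $x_1=\omega a/V$, $x_2=\dot x_1$ and $x_3=\omega s/V$ satisfy
\begin{equation}
\label{system}
\dot x_1=x_2,\qquad \dot x_2=x_3-x_1,\qquad \dot x_3=u,
\end{equation}
and the distance becomes $\gamma=\omega d/V$. A \emph{control} is a measurable function $u$ with $|u|\leq1$, and controls that agree almost everywhere are identified.

\begin{prob}
\label{problem}
Given $\gamma>0$, minimize the duration over all controls that steer (\ref{system}) from $(0,0,0)$ to $(\gamma,0,\gamma)$.
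\end{prob}

The system is autonomous, so we are free to choose the starting time.

\begin{lem}[Terminal conditions]
\label{terminal}
A control $u$ on $[p,q]$ steers (\ref{system}) from $(0,0,0)$ to $(\gamma,0,\gamma)$ if and only if
\begin{equation}
\label{moments}
\int_p^q u(t)\,dt=\gamma,\qquad \int_p^q u(t)e^{it}\,dt=0.
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $z=x_2+i(x_1-x_3)$, so that the target is given by $x_3=\gamma$, $z=0$. From $\dot x_3=u$, $\dot z=iz-iu$ and the zero initial state we get
\begin{equation*}
x_3(q)=\int_p^q u(t)\,dt,\qquad z(q)=-ie^{iq}\int_p^q u(t)e^{-it}\,dt.
\end{equation*}
The last integral is the complex conjugate of the second integral in (\ref{moments}).
\end{IEEEproof}

\section{Time-Optimal Solution and an Example}
\label{sec:solution}

\begin{theorem}[Optimal solution, theorem 4 in \cite{SL}]
\label{main}
Let $\rho$ be a positive integer. If $2(\rho-1)\pi<\gamma<2\rho\pi$, the equation
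\begin{equation}
\label{trans}
\frac{2\tau+2(\rho-1)\pi-\gamma}{2\rho-1}=2\tan^{-1}\left(\frac{\sin\tau}{2\rho-\cos\tau}\right),
\end{equation}
with $\tan^{-1}$ valued in $(-\pi/2,\pi/2)$, has exactly one real root $\tau$, and $0<\tau<\pi$. Problem \ref{problem} then has exactly one optimal control. It switches $2\rho$ times, taking the values $+1,-1,\ldots,+1$ on consecutive intervals of lengths $\tau_1,\ldots,\tau_{2\rho+1}$, where
\begin{align}
\label{ends}\tau_1&=\tau_{2\rho+1}=\tau,\\
\label{even}\tau_{2k}&=\frac{2\tau+2(\rho-1)\pi-\gamma}{2\rho-1},\quad k=1,\ldots,\rho,\\
\label{odd}\tau_{2k+1}&=2\pi-\tau_{2k+2}=\frac{2\rho\pi-2\tau+\gamma}{2\rho-1},\quad k=1,\ldots,\rho-1.
\end{align}
Its duration is
\begin{equation}
\label{time}
T=\frac{4\rho[\tau+(\rho-1)\pi]-\gamma}{2\rho-1}.
\end{equation}
If $\gamma=2\rho\pi$, the unique optimal control is $u\equiv1$, with duration $2\rho\pi$.
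\end{theorem}

\begin{IEEEproof}
By the first condition in (\ref{moments}), every transfer lasts at least $\gamma$, with equality only for $u\equiv1$. When $\gamma=2\rho\pi$ this control also meets the second condition, which proves the last assertion. From now on $2(\rho-1)\pi<\gamma<2\rho\pi$.

\emph{Step 1: a root.} Denote the right-hand side of (\ref{trans}) by $2\phi(\tau)$. The equation reads
\begin{equation}
\label{root}
\tau-(2\rho-1)\phi(\tau)=\gamma/2-(\rho-1)\pi,
\end{equation}
and the constant on the right lies in $(0,\pi)$. Since $|\tan^{-1}y|\leq|y|$, we have
\begin{equation*}
(2\rho-1)|\phi(\tau)|\leq|\sin\tau|\leq\min\{|\tau|,|\tau-\pi|\}.
\end{equation*}
The continuous left-hand side of (\ref{root}) is therefore at most $0$ for $\tau\leq0$ and at least $\pi$ for $\tau\geq\pi$. So a root exists, and every root lies in $(0,\pi)$.

Fix any root $\tau$, and put $\phi=\phi(\tau)\in(0,\pi/2)$ and $\theta=\tau+\phi$. The definition of $\phi$ gives $(2\rho-\cos\tau)\sin\phi=\sin\tau\cos\phi$, that is,
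\begin{equation}
\label{sine}
\sin\theta=2\rho\sin\phi.
\end{equation}
As $\sin\theta>0$ and $0<\theta<3\pi/2$, we obtain $0<\phi<\theta<\pi$.

\emph{Step 2: the control.} Define
\begin{equation*}
\Phi(t)=\cos\phi-\cos t,\qquad u_*=\operatorname{sign}\Phi\quad\text{on}\quad I=[-\theta,\ \theta+2(\rho-1)\pi].
\end{equation*}
The function $\Phi$ is negative exactly on the intervals $(2k\pi-\phi,2k\pi+\phi)$, $k\in\mathbb{Z}$. Because $\phi<\theta<\pi$, those with $k=0,\ldots,\rho-1$ lie inside $I$ and the others miss $I$. Hence $u_*$ begins and ends with a positive interval of length $\theta-\phi=\tau$, and has $\rho$ negative intervals of length $2\phi$, separated by positive intervals of length $2\pi-2\phi$. Its duration is $T=2\tau+2\phi+2(\rho-1)\pi$. Replacing $2\phi$ by the left-hand side of (\ref{trans}) turns these values into (\ref{ends})--(\ref{time}).

To integrate against $u_*$, we integrate over $I$ and subtract twice the integral over the $\rho$ negative intervals. By (\ref{root}) and (\ref{sine}), respectively,
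\begin{equation*}
\int_I u_*\,dt=T-4\rho\phi=\gamma,\qquad
\int_I u_*e^{it}\,dt=2\sin\theta-4\rho\sin\phi=0.
\end{equation*}
Thus $u_*$ performs the transfer, by lemma \ref{terminal}.

\emph{Step 3: the comparison.} Let $u$ be any control that performs the transfer in a time $T'\leq T$. Start it at $-\theta$ and extend it by zero to the rest of $I$, which does not change the integrals (\ref{moments}). Then $u$ and $u_*$ have the same integrals against $1$ and $\cos t$, and hence against $\Phi$:
\begin{equation}
\label{comparison}
0=\int_I\Phi\,(u_*-u)\,dt=\int_I\bigl(|\Phi|-\Phi u\bigr)\,dt.
\end{equation}
The last integrand is nonnegative because $|u|\leq1$, so it vanishes almost everywhere. Since $\Phi$ has finitely many zeros in $I$, we get $u=u_*=\pm1$ almost everywhere on $I$. In particular, the interval on which we set $u=0$ has length zero, so $T'=T$. Therefore $u_*$ is optimal and is the only optimal control.

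Finally, the root $\tau$ was arbitrary, and we have shown that it is the length of the first interval of the unique optimal control. So (\ref{trans}) has only one root.
\end{IEEEproof}

As an example take $\gamma=\pi$, the case drawn in Fig.~2 of \cite{SL}. Here $\rho=1$, and (\ref{root}) gives $\tau=\pi/2+\phi$. Relation (\ref{sine}) becomes $\cos2\phi=2\sin\phi$, so $\sin\phi=(\sqrt3-1)/2$. The trap moves forward for a time $\pi/2+\phi$, backward for $2\phi$, and forward again for $\pi/2+\phi$. The minimum time is
\begin{equation*}
T=\pi+4\sin^{-1}\left(\frac{\sqrt3-1}{2}\right)\approx4.64.
\end{equation*}

\section{Conclusion}

We have proved the theorem of Stefanatos and Li for all distances and all measurable controls with $|u|\leq1$, using the intermediate value theorem and elementary integration. The proof also explains the form of the solution. Moving forward at full speed throughout $I$ would leave an oscillation of amplitude $2\sin\theta$. Each of the $\rho$ reversals, placed one period apart, removes $4\sin\phi$ from it, and (\ref{sine}) says that nothing remains. Identity (\ref{comparison}) shows that no other control achieves this cancellation while covering the same distance as quickly.

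\end{document}
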